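# The Egalitarian Cost of Truthfulness, and of Envy-Freeness, at Every Value of the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random assignment to $n$ agents with nonnegative additive valuations, where the number of objects is unrestricted and objects may be left unallocated. Suppose that some allocation gives every agent, in expectation, a $\lambda$ fraction of her total value, where $1/n\le\lambda<1$. We show that the best fraction a truthful-in-expectation mechanism can then guarantee is
$$\max_{k\in\{1,2,\dots\}} n^{-1/k}\lambda^{(k-1)/2}.$$
This holds up to a factor polylogarithmic in $n$ for every $\lambda$, and up to a constant factor when $\lambda=n^{-c}$ for fixed $c$. For envy-free mechanisms and $\lambda<1/2$, the same formula governs the answer with $\lambda/(1-\lambda)$ in place of $\lambda$. Hence the two properties cost the same up to constants when $\lambda=n^{-c}$, while truthfulness costs asymptotically more for every fixed $\lambda$. We also give a mechanism with both properties. It is optimal up to a constant factor for $\lambda\le n^{-1/3}$, and it always achieves an $\Omega(n^{-1/2})$ fraction of the optimum.

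## 1 Introduction

We ask how well the worst-off agent can be protected when objects are assigned by lottery and without money. The *egalitarian value* of a random allocation is the smallest fraction of her total value that any agent receives in expectation. The *optimal egalitarian value (OEV)* is its maximum over all allocations.

Aziz, Chen, Filos-Ratsikas, Mackenzie and Mattei [2] evaluated a mechanism $J$ by $guar(J)$, the worst ratio between the egalitarian value it achieves and the OEV. They proved that $guar(J)=O(n^{-1/5})$ if $J$ is truthful-in-expectation, and also if $J$ is envy-free. Their best positive guarantee was $1/n$. They conjectured that truthful mechanisms are limited to $O(1/n)$, and they asked for the best ratio.

A single ratio says little about any particular instance. If the OEV is $1/n$, the uniform allocation is already optimal. If the OEV is $0.99$, the agents hardly compete and an optimal allocation is automatically envy-free, so one might expect truthfulness to be cheap as well. We determine the tradeoff over the whole range, and show that this expectation is wrong.

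### 1.1 Our contributions

Let $T(n,\lambda)$ be the best egalitarian value that a truthful-in-expectation mechanism can guarantee on all profiles with OEV at least $\lambda$. Let $E(n,\lambda)$ be the same quantity for envy-free mechanisms. For $0<x<1$, put
$$\Phi(n,x)=\max_{k\in\{1,2,\dots\}} n^{-1/k}x^{(k-1)/2}.$$
As in [2], valuations are additive, an agent may receive any number of objects, and objects may be left unallocated.

- **Truthful mechanisms.** For all $\lambda\in[1/n,1)$,
$$\Omega\big(\Phi(n,\lambda)/\log^2 n\big)\le T(n,\lambda)\le O\big(\Phi(n,\lambda)\sqrt{\log n}\big).$$
For $\lambda=n^{-c}$ with $c\in(0,1]$ fixed, $T(n,\lambda)=\Theta(\Phi(n,\lambda))$. One mechanism attains this for all such $c$ without being told $\lambda$.
- **Envy-free mechanisms.** For $\lambda=n^{-c}$ we also have $E(n,\lambda)=\Theta(\Phi(n,\lambda))$. For fixed $\lambda$ the two classes separate:
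$$\ln\frac1{T(n,\lambda)}=\sqrt{2\ln n\,\ln\tfrac1\lambda}+O(\log\log n)\qquad(0<\lambda<1),$$
$$\ln\frac1{E(n,\lambda)}=\sqrt{2\ln n\,\ln\tfrac{1-\lambda}\lambda}+O(\log\log n)\qquad(0<\lambda<\tfrac12).$$
In particular $T(n,0.99)\to0$, although envy-freeness costs nothing once $\lambda\ge1/2$.
- **Both properties together.** A mechanism that is truthful-in-expectation and envy-free achieves egalitarian value at least $\frac1{2e}\sqrt{OEV/n}$. This matches $T(n,\lambda)$ up to a constant for $\lambda\le n^{-1/3}$. For larger $\lambda$ we reach our truthful guarantee only with $(1-\epsilon)$-approximate envy-freeness, losing a factor $\epsilon$.

For a polynomially small optimum, the answer passes through infinitely many regimes.

| Range of $\lambda$ | Order of $T(n,\lambda)$ and $E(n,\lambda)$ |
|---|---|
| $n^{-1}$ to $n^{-1/3}$ | $n^{-1/2}\lambda^{1/2}$ |
| $n^{-1/3}$ to $n^{-1/6}$ | $n^{-1/3}\lambda$ |
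| $n^{-1/6}$ to $n^{-1/10}$ | $n^{-1/4}\lambda^{3/2}$ |
| $n^{-2/(k(k-1))}$ to $n^{-2/(k(k+1))}$, for fixed $k\ge2$ | $n^{-1/k}\lambda^{(k-1)/2}$ |

The ratio to the optimum is worst in the second row. As a special case, the best value of $guar(J)$ for truthful-in-expectation mechanisms is $\Theta(n^{-1/3})$, so the conjecture of [2] fails for this class. We show that it does hold for universally truthful mechanisms.

### 1.2 Related work

The closest work is that of Aziz et al. [2], and we know of no published improvement of their bounds. Their hard profile has agents who mostly want a common object and whose fallback objects are contested by others. Our upper bounds iterate this idea along a tree. For truthful mechanisms we add recursively defined valuations and follow one agent through a sequence of misreports. The reduction to symmetric mechanisms is standard [2, 8, 9].

Our truthful mechanisms rest on the *partial allocation (PA)* mechanism of Cole, Gkatzelis and Goel [6], which maximizes the product of utilities and then withholds part of each bundle. Abebe, Cole, Gkatzelis and Hartline [1] applied PA under matching constraints and to random samples of agents. They obtained a $2^{O(\sqrt{\log n})}$ approximation of a different benchmark, the Nash bargaining solution. What we add is a choice of range over which maximizing the product protects the worst-off agent.

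For utilitarian welfare, Guo and Conitzer [9] and Filos-Ratsikas, Frederiksen and Zhang [8] studied the cost of truthfulness, and Caragiannis et al. [5] studied the cost of envy-freeness. Aumann and Dombb [3] determined the egalitarian price of envy-freeness for cake cutting with connected pieces. Recent truthful-in-expectation mechanisms of Babaioff, Feige and Manaker Morag [4] and of Ma, Tao and Wang [10] approximate the maximin share ex post. That share is at most $1/n$ of an agent's total value, so these guarantees do not address an OEV much larger than $1/n$.

## 2 Preliminaries

There is a set $N$ of $n\ge2$ agents and a finite set $O$ of objects, of any size. Agent $i$ has a nonzero valuation $v_i\in\mathbb R_{\ge0}^O$. The egalitarian value is invariant under scaling, so we assume $\sum_jv_{ij}=1$. Our mechanisms normalize the reports first.

An *allocation* $p$ consists of bundles $p_i\in\mathbb R_{\ge0}^O$ with $\sum_ip_{ij}\le1$ for every object $j$. Here $p_{ij}$ is the probability that $i$ receives $j$, and her utility is $v_i\cdot p_i$. A *mechanism* $J$ maps profiles to allocations. Following [2], let
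$$EV(p,v)=\min_i v_i\cdot p_i,\qquad OEV(v)=\max_pEV(p,v),\qquad guar(J)=\inf_v\frac{EV(J(v),v)}{OEV(v)}.$$
Note that $1/n\le OEV(v)\le1$. We consider the following properties of a mechanism.

- It is *truthful-in-expectation*, or simply *truthful*, if $v_i\cdot J_i(v)\ge v_i\cdot J_i(v_i',v_{-i})$ for all $i$, $v$ and $v_i'$.
- It is *universally truthful* if it is a lottery, independent of the reports, over truthful mechanisms that assign whole objects deterministically.
- It is *$(1-\epsilon)$-envy-free* if $v_i\cdot J_i(v)\ge(1-\epsilon)\,v_i\cdot J_h(v)$ for all $i$, $h$ and $v$. It is *envy-free* if this holds with $\epsilon=0$.

For $\lambda\in[1/n,1)$ define
$$T(n,\lambda)=\sup_{J\text{ truthful}}\ \inf_{v:\,OEV(v)\ge\lambda}EV(J(v),v),$$
and define $E(n,\lambda)$ likewise for envy-free mechanisms. The mechanism must have the stated property on all profiles, including those with OEV below $\lambda$.

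For $0<x<1$, let $\kappa(n,x)$ be the least integer $k\ge1$ with $n\le x^{-k(k+1)/2}$.

**Lemma 1.** *Let $k=\kappa(n,x)$ and $L=\ln(1/x)$. Then $\Phi(n,x)=n^{-1/k}x^{(k-1)/2}$, and*
$$x^k\le\Phi(n,x)\le x^{k-1},\qquad k\le1+\sqrt{2\ln n/L},$$
$$\sqrt{2L\ln n}-L/2\le\ln\frac1{\Phi(n,x)}\le\sqrt{2L\ln n}.$$

*Proof.* In the definition of $\Phi$, the ratio of term $d+1$ to term $d$ is $n^{1/(d(d+1))}x^{1/2}$. It is at most $1$ exactly when $d\ge k$, so term $k$ is the largest. The inequalities $x^{-k(k-1)/2}\le n\le x^{-k(k+1)/2}$ give the first displayed line.

For the second line, note that $\ln(1/\Phi)=\min_d\big(\frac{\ln n}d+\frac{(d-1)L}2\big)$. The lower bound follows from the AM–GM inequality. The upper bound follows by taking $d=\lceil\sqrt{2\ln n/L}\,\rceil$. ∎

We use two published facts. Both concern $n$ agents with nonzero, nonnegative linear valuations $w_i$ over divisible goods in unit supply.

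**Fact A** (Eisenberg and Gale [7]). *Take an allocation that maximizes the product of the utilities $u_i$. There are prices $q_g\ge0$ such that every good with a positive price is fully allocated, every agent's bundle costs exactly $1$, and $w_{ig}\le u_iq_g$, with equality if $i$ receives some of $g$. In particular, the prices sum to $n$ and the allocation is envy-free.*

**Fact B** (Cole, Gkatzelis and Goel [6]). *The PA mechanism with equal weights is truthful and envy-free. It gives each agent at least $1/e$ times her utility in the allocation of Fact A.*

## 3 Theoretical Results

### 3.1 Truthful mechanisms

We first record that PA can be run over a restricted range. The argument is that of [6], and we include it for completeness.

Let $S$ be a nonempty set of agents, $Z$ a polytope, and $z\mapsto p(z)$ a linear map from $Z$ to allocations among $S$. None of these depend on the reports. Assume that some $p(z)$ has only positive entries. *PA over $Z$* picks $z^*\in Z$ maximizing $\prod_{i\in S}v_i\cdot p_i(z)$. With $u_i=v_i\cdot p_i(z^*)>0$, it gives agent $i$ the bundle $f_i\,p_i(z^*)$, where
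$$f_i=\frac{\prod_{h\ne i}u_h}{\max_{z\in Z}\prod_{h\ne i}v_h\cdot p_h(z)}.$$

**Lemma 2.** *PA over $Z$ is truthful, and $1/e\le f_i\le1$. Moreover, $z^*$ maximizes $\sum_{i\in S}v_i\cdot p_i(z)/u_i$ over $Z$.*

*Proof.* The denominator of $f_i$ does not depend on the report of $i$. If her report leads to the point $z'$, her true utility is $\prod_{h\in S}v_h\cdot p_h(z')$ divided by this denominator. A truthful report maximizes this quantity. Clearly $f_i\le1$.

Let $s=|S|$. First-order optimality for the sum of the logarithms of the utilities gives
$$\sum_{h\in S}\frac{v_h\cdot p_h(z)}{u_h}\le s\qquad\text{for all }z\in Z,$$
which is the last claim. For $s\ge2$, AM–GM then gives $\prod_{h\ne i}(v_h\cdot p_h(z)/u_h)\le(\frac s{s-1})^{s-1}\le e$, so $f_i\ge1/e$. For $s=1$ we have $f_i=1$. ∎

We now define the *tiered allocation mechanism* $TA(k,\theta)$, for an integer $k\ge1$ and a target $\theta\in(0,1]$. It splits the supply into $k$ tiers with decreasing caps. An agent who uses one tier gives up part of her right to use the others. As a result, agents who do well in one tier stay out of the next, and the last tier remains cheap enough to serve as a safety net.

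Set
$$r=\frac{k\theta}{k+1},\qquad\gamma=n^{-1/k}r^{(k-1)/2},\qquad a_\ell=\frac\gamma k\,r^{\ell-k}\quad(\ell=1,\dots,k).$$
A *plan* is a tuple $y=(y^1,\dots,y^k)$ of vectors in $\mathbb R^O_{\ge0}$ with
$$\sum_{\ell=1}^k\frac{\|y^\ell\|_\infty}{a_\ell}\le1 .$$
The plans form a polytope. Let $Z$ consist of all choices of one plan $z_i$ per agent that satisfy the supply constraints $\sum_iz^\ell_{ij}\le1$ for every tier $\ell$ and object $j$. Put $p_i(z)=\frac1k\sum_\ell z_i^\ell$. Then $p(z)$ is an allocation, and taking all coordinates small and positive makes it positive. The mechanism $TA(k,\theta)$ is PA over this $Z$.

**Theorem 1.** *$TA(k,\theta)$ is truthful. If $OEV(v)\ge\theta$, it gives every agent utility at least*
$$g_k(\theta):=\frac{n^{-1/k}\,\theta^{(k-1)/2}}{5k(k+1)}.$$
*The same holds for the participating agents when it is run, with the same caps, on a nonempty subset of $N$.*

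*Proof.* Truthfulness follows from Lemma 2. All sums over agents below range over the participants. Let $z$ be the chosen point, and put $\mu_i=1/\sum_\ell v_i\cdot z_i^\ell$. By Lemma 2, $z$ maximizes the linear function $z'\mapsto\sum_i\mu_i\sum_\ell v_i\cdot z_i'^{\,\ell}$ over $Z$.

Apply linear programming duality to the supply constraints. We obtain price vectors $q^1,\dots,q^k\ge0$ with two properties. First, $q_j^\ell>0$ implies $\sum_iz_{ij}^\ell=1$. Second, each $z_i$ maximizes
$$\sum_\ell(\mu_iv_i-q^\ell)\cdot y^\ell\tag{1}$$
over all plans $y$.

Define
$$\pi_{i\ell}=a_\ell\sum_j\max\{\mu_iv_{ij}-q_j^\ell,\,0\}.$$
Expression (1) is at most $\sum_\ell(\|y^\ell\|_\infty/a_\ell)\,\pi_{i\ell}$, and each value $\pi_{i\ell}$ is attained by a plan that uses only tier $\ell$. So the maximum of (1) is $\max_\ell\pi_{i\ell}$, and we have the following.

- (a) If $z_i^\ell\ne0$, then $\pi_{i\ell}\ge\pi_{i\ell'}$ for all $\ell'$.
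- (b) Every $\pi_{i\ell}$ is at most $1$, because (1) equals $1-\sum_\ell q^\ell\cdot z_i^\ell$ at $y=z_i$.
- (c) If $z_{ij}^\ell>0$, then $q_j^\ell\le\mu_iv_{ij}$, because lowering a coordinate of a plan gives another plan.

Let $Q_\ell=\sum_jq_j^\ell$ and $N_\ell=\{i:z_i^\ell\ne0\}$. By the first property of the prices and (c),
$$Q_\ell=\sum_iq^\ell\cdot z_i^\ell\le\sum_i\mu_i\,v_i\cdot z_i^\ell.$$
Each term of the last sum is at most $1$, and $v_i\cdot z_i^\ell\le a_\ell$. Hence
$$Q_1\le n,\qquad Q_\ell\le a_\ell\sum_{i\in N_\ell}\mu_i.\tag{2}$$

Let $p^*$ be an allocation with egalitarian value at least $\theta$. Take $\ell\ge2$ and $i\in N_\ell$. Using (a) and $0\le p^*_{ij}\le1$, we get
$$a_\ell\mu_i\ \ge\ \pi_{i\ell}\ \ge\ \pi_{i,\ell-1}\ \ge\ a_{\ell-1}\big(\mu_i\theta-q^{\ell-1}\cdot p_i^*\big).$$
Since $a_\ell=ra_{\ell-1}$ and $\theta-r=r/k$, this says that $q^{\ell-1}\cdot p_i^*\ge\mu_ir/k$. Summing over $N_\ell$ and using the feasibility of $p^*$ gives $\sum_{i\in N_\ell}\mu_i\le(k/r)Q_{\ell-1}$. Together with (2), this yields $Q_\ell\le ka_{\ell-1}Q_{\ell-1}$. Therefore
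$$Q_k\le n\prod_{\ell=1}^{k-1}(ka_\ell)=n\gamma^{k-1}r^{-k(k-1)/2}=\frac1\gamma.$$

Now let $i$ be any agent. By (b), $1\ge\pi_{ik}\ge a_k(\mu_i-Q_k)$. Since $a_k=\gamma/k$, we get $\mu_i\le(k+1)/\gamma$. Her utility is
$$\frac{f_i}{k\mu_i}\ge\frac{\gamma}{e\,k(k+1)}.$$
The theorem follows because $(\frac k{k+1})^{(k-1)/2}\ge e^{-1/2}$ and $e^{3/2}<5$. ∎

We turn to the upper bound. Call a mechanism *symmetric* if relabelling the agents and objects of a profile relabels the allocation in the same way.

**Lemma 3.** *For every truthful mechanism $J$ there is a symmetric truthful mechanism $J'$ such that every profile $v$ has a relabelling $v'$ with $EV(J(v'),v')\le EV(J'(v),v)$.*

*Proof.* Let $J'(v)$ be the average of $\sigma^{-1}J(\sigma v)$ over all relabellings $\sigma$. It is symmetric, and it is truthful because each summand is. Since $EV$ is concave in the allocation, $EV(J'(v),v)$ is at least the average of the values $EV(J(\sigma v),\sigma v)$. ∎

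**Theorem 2.** *Let $\lambda\in[1/n,1)$ and $k=\kappa(n,\lambda)$. For every truthful mechanism $J$ there is a profile $v$ with $OEV(v)\ge\lambda$ and*
$$EV(J(v),v)\le\big(2k(1-\lambda)+1\big)\,\Phi(n,\lambda).$$

*Proof.* By Lemma 3 we may assume that $J$ is symmetric. Write $\Phi=\Phi(n,\lambda)$ and $t_d=\lfloor\lambda^{d-1}/\Phi\rfloor$ for $d=1,\dots,k$. By Lemma 1, $\lambda^{d-1}/\Phi\ge1$. Hence
$$t_d\ge\frac{\lambda^{d-1}}{2\Phi},\qquad t_1\cdots t_k\le\frac{\lambda^{k(k-1)/2}}{\Phi^k}=n.$$

*The profile.* Consider the tree whose nodes are the strings $c_1\cdots c_d$ with $0\le d\le k$ and $c_b\in\{0,\dots,t_b-1\}$. Each node is an object. Let $\mathbf 1_w$ be the valuation that puts value $1$ on node $w$, and let $w^-$ be the parent of $w$. For every non-root node define
$$\tau_w=\begin{cases}(1-\lambda)\mathbf 1_{w^-}+\lambda\mathbf 1_w&\text{if $w$ has depth }k,\\ (1-\lambda)\mathbf 1_{w^-}+\lambda\,\tau_{w0}&\text{otherwise.}\end{cases}$$
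By induction, $\tau_w$ puts value $1-\lambda$ on $w^-$ and total value $\lambda$ on the path $P(w)=\{w,w0,w00,\dots\}$.

Call a node *occupied* if it has depth $1$ or ends in a nonzero symbol. The paths $P(w)$ of the occupied nodes partition the non-root nodes, and each contains one leaf. So there are $t_1\cdots t_k\le n$ occupied nodes.

In the profile $v$, each occupied node $w$ holds one agent, with valuation $\tau_w$. Each remaining agent values only an extra object of her own. Giving $P(w)$ to the agent at $w$, and each extra object to its agent, shows that $OEV(v)\ge\lambda$.

*Moving one agent down the tree.* Let $w_d$ be the string of $d$ zeros, so that $w_0$ is the root. Let $i$ be the agent at $w_1$. For $d=1,\dots,k$, let $v^d$ be the profile obtained by moving $i$ to $w_d$, that is, by changing her valuation to $\tau_{w_d}$. Thus $v^1=v$. Let $y^d=J_i(v^d)$ be her bundle.

We claim that $y^d$ contains at most $1/t_d$ of the object $w_{d-1}$. In $v^d$, all $t_d$ children of $w_{d-1}$ hold an agent. Fix a nonzero symbol $c<t_d$, and exchange the nodes $w_{d-1}0s$ and $w_{d-1}cs$ for every suffix $s$. Inside these two subtrees, the exchange preserves which nodes hold an agent and maps their valuations to each other.

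An agent outside the two subtrees can value an object inside them only if she sits at one of $w_1,\dots,w_{d-1}$. These nodes are all empty in $v^d$. So the exchange, applied to both objects and agents, leaves $v^d$ unchanged and fixes the object $w_{d-1}$. By symmetry, the $t_d$ agents at the children of $w_{d-1}$ receive equal shares of it. This proves the claim.

*Applying truthfulness.* Let $U_d=\tau_{w_d}\cdot y^d$. For $d<k$, agent $i$ could report $\tau_{w_d}$ in the profile $v^{d+1}$, so $\tau_{w_{d+1}}\cdot y^d\le U_{d+1}$. The definition of $\tau_{w_d}$ and the claim now give
$$U_d\le\frac{1-\lambda}{t_d}+\lambda U_{d+1}\quad(d<k),\qquad U_k\le\frac{1-\lambda}{t_k}+\lambda.$$
Since $\lambda^k\le\Phi$ by Lemma 1, we conclude that
$$EV(J(v),v)\le U_1\le(1-\lambda)\sum_{d=1}^k\frac{\lambda^{d-1}}{t_d}+\lambda^k\le\big(2k(1-\lambda)+1\big)\Phi.\qquad∎$$

Together, the two theorems give our main result.

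**Corollary 1.** *For all $n\ge2$ and $\lambda\in[1/n,1)$, with $k=\kappa(n,\lambda)$,*
$$\frac{\Phi(n,\lambda)}{5k(k+1)}\le T(n,\lambda)\le(2k+1)\,\Phi(n,\lambda).$$
*Furthermore:*

1. *Uniformly in $\lambda$, $\ \Omega(\Phi(n,\lambda)/\log^2n)\le T(n,\lambda)\le O(\Phi(n,\lambda)\sqrt{\log n})$.*
2. *For fixed $c\in(0,1]$, $\ T(n,n^{-c})=\Theta(\Phi(n,n^{-c}))$.*
3. *For fixed $\lambda\in(0,1)$, $\ \ln(1/T(n,\lambda))=\sqrt{2\ln n\ln(1/\lambda)}+O(\log\log n)$.*

*Proof.* The displayed bounds are Theorem 1 with $\theta=\lambda$ and Theorem 2.

For the lower bound in (1), let $K=\lceil\ln n\rceil$. If $k\le K$, the displayed bound suffices. Otherwise use $TA(K,\lambda)$, and note that $n^{-1/K}\lambda^{(K-1)/2}\ge\lambda^{(k-1)/2}/e\ge\Phi(n,\lambda)/e$. For the upper bound, Lemma 1 and $\ln(1/\lambda)\ge1-\lambda$ give $k(1-\lambda)\le1+\sqrt{2\ln n}$, and Theorem 2 applies.

Part (2) holds because $k\le1+\sqrt{2/c}$. Part (3) follows from (1) and Lemma 1. ∎

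The mechanism $TA(k,\theta)$ needs a target. Computing the target from the full profile could destroy truthfulness, but there are two ways to avoid this. Let $g(\theta)=\max_kg_k(\theta)$, and let $TA(\theta)$ denote $TA(k,\theta)$ for the least maximizing $k$. Since $g_k\le1/k^2$, the maximum is attained, and $g$ is continuous and nondecreasing.

**Theorem 3.** *There are truthful mechanisms $J^{(1)}$ and $J^{(2)}$ such that, for every profile $v$ and $\lambda=OEV(v)$,*
$$EV(J^{(1)}(v),v)\ge\frac{g(\lambda/3)}2,\qquad EV(J^{(2)}(v),v)\ge\frac{g(\lambda)}{2(1+\log_2n)}.$$

*Proof.* Let $M=1/\lambda$, and let $M_i=1/OEV(v_{-i})$ be the same quantity without agent $i$. Clearly $M_i\le M$. Also $M\le M_i+1$: scale an optimal allocation for the other agents by $M_i/(M_i+1)$, and give $i$ a share $1/(M_i+1)$ of every object.

Put $\theta_i=1/(\lceil M_i\rceil+1)$. Each $\theta_i$ equals $1/\lceil M\rceil$ or $1/(\lceil M\rceil+1)$, and both numbers lie in $[\lambda/3,\lambda]$. The mechanism $J^{(1)}$ gives agent $i$ half of the bundle that $TA(\theta_i)$ gives her on $v$. At most two allocations are involved, so the outcome is feasible. Since $\theta_i$ does not depend on the report of $i$, the mechanism is truthful. Theorem 1 gives the first bound.

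On $[1/n,1]$, the function $g$ lies between $1/(10n)$ and $1/10$. For each integer $b\ge0$, let $\theta^{(b)}$ be the least point of this interval with $g(\theta^{(b)})\ge2^b/(10n)$, if there is one. There are at most $1+\log_2n$ such indices. The mechanism $J^{(2)}$ picks one uniformly at random and runs $TA(\theta^{(b)})$, so it is truthful. The largest $b$ with $2^b/(10n)\le g(\lambda)$ satisfies $\theta^{(b)}\le\lambda$ and $g(\theta^{(b)})\ge g(\lambda)/2$. This gives the second bound. ∎

Thus $J^{(1)}$ attains Corollary 1(2) for every $c$, and $J^{(2)}$ is within a polylogarithmic factor of $T(n,\lambda)$ for every $\lambda$. The worst-case ratio follows as a special case.

**Corollary 2.** *Every truthful mechanism $J$ has $guar(J)\le5n^{-1/3}$, and $guar(J^{(1)})\ge n^{-1/3}/360$.*

*Proof.* Apply Theorem 2 with $\lambda=n^{-1/3}$, for which $k=2$ and $\Phi=n^{-2/3}$. For the second claim, $g_3(\lambda/3)/2=\lambda n^{-1/3}/360$. ∎

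For $\lambda<1/2$, these gains disappear if truthfulness must hold for every outcome of the random choices. The proof uses a profile of the kind in [2, Theorem 1].

**Theorem 4.** *Let $J$ be universally truthful and $0<\lambda<1/2$. There is a profile $v'$ with $OEV(v')\ge\lambda$ and $EV(J(v'),v')\le1/n$. Hence $guar(J)\le2/n$.*

*Proof.* In the profile $v$, each agent $i$ values a common object $o_0$ at $1-\lambda$ and an object $o_i$ of her own at $\lambda$. Some agent $i$ receives $o_0$ with probability at most $1/n$. Obtain $v'$ by letting this agent value only $o_0$. Then $OEV(v')\ge\lambda$.

Consider a deterministic truthful mechanism that gives $o_0$ to $i$ on $v'$. On $v$ it must give her utility at least $1-\lambda>\lambda$, so it gives her $o_0$ there too. Hence $J$ gives her $o_0$ with probability at most $1/n$ on $v'$. The last claim follows by letting $\lambda$ tend to $1/2$. ∎

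### 3.2 Envy-free mechanisms

An agent who receives half of her total value envies nobody. So on profiles with OEV at least $1/2$, every optimal allocation is envy-free. Below this threshold, the function $\Phi$ appears again with a different argument.

**Theorem 5.** *Let $1/n\le\lambda<1/2$, $\rho=\lambda/(1-\lambda)$ and $k=\kappa(n,\rho)$. Then*
$$\tfrac14\,\Phi(n,\rho)\le E(n,\lambda)\le(3k+2)\,\Phi(n,\rho).$$

*Proof.* Write $\Phi=\Phi(n,\rho)$.

*Lower bound.* On profiles with OEV below $\lambda$, use the uniform allocation. Otherwise let $p^*$ be an optimal allocation, and form $n+1$ divisible goods. Good $0$ is the bundle of all objects, and good $h\in N$ is the bundle $p_h^*$. Agent $i$ values good $0$ at $1$, good $i$ at no less than $\lambda$, and every other good at no more than $1-\lambda$.

Apply Fact A to these goods. Together they use each object at most twice, so halving all bundles gives a feasible envy-free allocation. Since $u_iq_0\ge1$ for all $i$, its egalitarian value is at least $1/(2q_0)$.

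For $s>0$, let $A(s)=\{h\in N:q_h\ge s\}$. Suppose that agent $i$ receives some of a good $h\in A(s)$. If $i\ne h$, then $u_iq_h\le1-\lambda$ and $u_iq_i\ge\lambda$, so $i\in A(\rho s)$. If $i=h$, the same conclusion holds because $\rho<1$. The goods in $A(s)$ are therefore paid for by the agents in $A(\rho s)$, which gives
$$s\,|A(s)|\le|A(\rho s)|.\tag{3}$$
Similarly, an agent $i$ who receives some of good $0$ has $u_iq_0=1$, and hence $q_i\ge\lambda q_0$. So $q_0\le|A(\lambda q_0)|$.

Put $s=(1-\lambda)q_0$. The last inequality implies $s\le|A(\rho s)|$. Applying (3) at $\rho s,\dots,\rho^{k-1}s$ gives
$$s^k\rho^{k(k-1)/2}\le|A(\rho^ks)|\le n.$$
Thus $s\le1/\Phi$, and $1/(2q_0)\ge(1-\lambda)\Phi/2\ge\Phi/4$.

*Upper bound.* Put $s_d=\rho^{d-1}/\Phi$ for $d\ge1$. By Lemma 1 we have $s_k\ge1\ge s_{k+1}$ and $s_1\cdots s_k=n$. Let $D\le k$ be the number of indices with $s_d\ge2$. Then $\rho^D<2\Phi$. If $D=0$, the claimed bound exceeds $1$, so assume $D\ge1$.

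For $d\le D$, put $t_d=\lfloor s_d\rfloor-1\ge s_d/3$. Take a tree of depth $D$ in which every node of depth $d-1$ has $t_d$ children. It has at most $\prod_{d\le D}(1+t_d)\le n$ nodes.

Each node is an object. Each non-root node $w$ holds an agent with valuation $(1-\lambda)\mathbf 1_{w^-}+\lambda\mathbf 1_w$. Each remaining agent values only an extra object of her own. Giving every agent her own object shows that the OEV is at least $\lambda$.

Fix an envy-free allocation. Let $w_0$ be the root. For $d=1,\dots,D$, choose a child $w_d$ of $w_{d-1}$ whose agent receives at most $1/t_d$ of the object $w_{d-1}$. Let $U_d$ be her utility and $y_d$ her share of the object $w_d$. Then $U_d\le1/t_d+\lambda y_d$.

For $d<D$, the agent at $w_{d+1}$ does not envy her, so $(1-\lambda)y_d\le U_{d+1}$. Hence $U_d\le1/t_d+\rho U_{d+1}$. Also $U_D\le1/t_D+\rho$. It follows that
$$U_1\le\sum_{d=1}^D\frac{\rho^{d-1}}{t_d}+\rho^D\le(3k+2)\Phi.\qquad∎$$

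**Corollary 3.** *For fixed $c\in(0,1]$, $\ E(n,n^{-c})=\Theta(\Phi(n,n^{-c}))$. For fixed $\lambda\in(0,1/2)$,*
$$\ln\frac1{E(n,\lambda)}=\sqrt{2\ln n\,\ln\tfrac{1-\lambda}\lambda}+O(\log\log n).$$
*For every fixed $\lambda\in(0,1)$, $\ E(n,\lambda)/T(n,\lambda)=\exp(\Theta(\sqrt{\log n}))$.*

*Proof.* Let $\lambda=n^{-c}$ with $n$ large. Then $\lambda\le\rho\le2\lambda$, so $k=\kappa(n,\rho)$ is bounded and $\Phi(n,\lambda)\le\Phi(n,\rho)\le2^{(k-1)/2}\Phi(n,\lambda)$. This gives the first claim. The second follows from Theorem 5 and Lemma 1. For the third, compare with Corollary 1(3), using $E(n,\lambda)\ge\lambda$ when $\lambda\ge1/2$. ∎

These bounds also describe the OEEF mechanism of [2], since it returns an envy-free allocation of maximum egalitarian value.

### 3.3 Truthfulness and envy-freeness together

The goods in the proof of Theorem 5 depend on the reports, so that construction gives no incentive guarantee. The bundle of all objects, however, does not depend on the reports. Offering it as one more good already improves greatly on $1/n$.

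**Theorem 6.** *There is a truthful and envy-free mechanism $J$ such that, on every profile,*
$$EV(J(v),v)\ge\frac1{2e}\sqrt{\frac{OEV(v)}n}.$$
*Hence $guar(J)\ge1/(2e\sqrt n)$. For $1/n\le\lambda\le n^{-1/3}$, it achieves at least $T(n,\lambda)/(10e)$ on every profile with $OEV(v)\ge\lambda$.*

*Proof.* Form one divisible good for each object, and one further good $0$ consisting of all objects. The mechanism runs PA on these goods and halves the resulting bundles. The outcome is feasible. The goods do not depend on the reports, and each $v_i$ induces a linear valuation over them. So Fact B shows that $J$ is truthful and envy-free.

Let $u_i$ and $q$ be given by Fact A for these goods, and let $p^*$ be an optimal allocation of the objects. Every agent has $u_i\ge1/q_0$. At least $q_0$ agents receive some of good $0$, since each spends at most $1$ on it. Each of these agents has $u_i=1/q_0$, and therefore
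$$\sum_{j\in O}q_jp^*_{ij}\ge\frac{v_i\cdot p_i^*}{u_i}\ge q_0\,OEV(v).$$
Summing over them gives $q_0^2\,OEV(v)\le\sum_{j\in O}q_j\le n$. So $u_i\ge\sqrt{OEV(v)/n}$ for every agent, and by Fact B she receives at least $u_i/(2e)$.

The bound on $guar(J)$ follows from $OEV(v)\le1$. For $1/n\le\lambda\le n^{-1/3}$ we have $\kappa(n,\lambda)\le2$ and $\Phi(n,\lambda)=\sqrt{\lambda/n}$, so Corollary 1 gives $T(n,\lambda)\le5\sqrt{\lambda/n}$. ∎

If a little envy is allowed, the guarantee of Theorem 1 is available for every target, and truthfulness remains exact.

**Theorem 7.** *For all $k\ge1$, $\theta\in(0,1]$ and $\epsilon\in(0,1)$, there is a truthful and $(1-\epsilon)$-envy-free mechanism with egalitarian value at least $\epsilon\,g_k(\theta)$ whenever $OEV(v)\ge\theta$.*

*Proof.* Sample each agent independently with probability $\epsilon$, run $TA(k,\theta)$ on the sample, and give nothing to the others. Truthfulness and the guarantee follow from Theorem 1.

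For a multiset $R$ of valuations, let $\Pi(R)$ be the maximum product of utilities over the range $Z$ for these participants, with $\Pi(\emptyset)=1$. The zero plan is allowed, so a truthful participant with valuation $x$ who faces $R$ receives utility $\Pi(R+x)/\Pi(R)$. We claim that
$$\Pi(R+x+x)\,\Pi(R)\le\Pi(R+x)^2.\tag{4}$$
Take optimal plans for $R+x+x$ and for $R$. Give each member of $R$ the average of her two plans. Give a single agent with valuation $x$ the average of the plans of the two copies of $x$. These are valid plans, and they satisfy the supply constraints. Applying AM–GM to each agent's utility proves (4).

Fix agents $i\ne h$, and condition on which of the other agents are sampled. Let $R$ be their valuations, and put $A=\Pi(R+v_i)/\Pi(R)$. With probability $\epsilon(1-\epsilon)$, agent $i$ is sampled and $h$ is not. So the expected utility of $i$ is at least $\epsilon(1-\epsilon)A$.

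Suppose that $h$ is sampled. By truthfulness, the value of her bundle under $v_i$ is at most the utility of a truthful agent with valuation $v_i$ in her place. This utility is $A$ if $i$ is not sampled. If $i$ is sampled, it is $\Pi(R+v_i+v_i)/\Pi(R+v_i)$, which is at most $A$ by (4). So $i$ values the expected bundle of $h$ at no more than $\epsilon A$. Averaging over $R$ completes the proof. ∎

## 4 Conclusion

We have determined how the egalitarian value available to truthful mechanisms depends on the optimum, up to a polylogarithmic factor in general and up to a constant factor when $\lambda=n^{-c}$. Envy-free mechanisms follow the same curve in the latter case, and do asymptotically better for every fixed $\lambda$.

Three questions remain. The first is to close the polylogarithmic gap. The second concerns computation: the tiered mechanism is defined through exact optima of concave programs, and we have not given an exactly truthful polynomial-time implementation. The third concerns mechanisms that are both truthful and exactly envy-free. Our bounds for them are tight for $\lambda\le n^{-1/3}$, but they leave the best worst-case ratio between $\Omega(n^{-1/2})$ and $O(n^{-1/3})$.

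## References

[1] R. Abebe, R. Cole, V. Gkatzelis and J. D. Hartline. A truthful cardinal mechanism for one-sided matching. *SODA*, 2020. arXiv:1903.07797.

[2] H. Aziz, J. Chen, A. Filos-Ratsikas, S. Mackenzie and N. Mattei. Egalitarianism of random assignment mechanisms. arXiv:1507.06827, 2015. Also in *AAMAS*, 2016.

[3] Y. Aumann and Y. Dombb. The efficiency of fair division with connected pieces. *WINE*, 2010.

[4] M. Babaioff, U. Feige and N. Manaker Morag. Truthful-in-expectation mechanisms for MMS approximation. arXiv:2604.27211, 2026.

[5] I. Caragiannis, C. Kaklamanis, P. Kanellopoulos and M. Kyropoulou. The efficiency of fair division. *Theory of Computing Systems* 50(4), 2012.

[6] R. Cole, V. Gkatzelis and G. Goel. Mechanism design for fair division: allocating divisible items without payments. *EC*, 2013. Full version: arXiv:1212.1522.

[7] E. Eisenberg and D. Gale. Consensus of subjective probabilities: the pari-mutuel method. *Annals of Mathematical Statistics* 30(1), 1959.

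[8] A. Filos-Ratsikas, S. K. S. Frederiksen and J. Zhang. Social welfare in one-sided matchings: random priority and beyond. *SAGT*, 2014. arXiv:1403.1508.

[9] M. Guo and V. Conitzer. Strategy-proof allocation of multiple items between two agents without payments or priors. *AAMAS*, 2010.

[10] M. Ma, B. Tao and F. Wang. Truthful-in-expectation mechanism with constant maximin-share guarantee. arXiv:2609.35670, 2026.
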